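# Detecting the Communities of a Subgroup without Reading the Network: Exact Trade-offs and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is often far larger than the group of nodes whose communities are wanted. We determine how much of it must be read, for the mixed-membership stochastic blockmodel with $N$ nodes, constant expected degree $d$ and an arbitrary membership distribution. Let $\lambda$ be the largest absolute value of a nontrivial eigenvalue of the model, and let $\kappa=\max\{0,\log(d\lambda^4)/\log d\}$. Up to factors $N^{o(1)}$, the communities of $n=N^\nu$ given nodes can be estimated better than chance on a sublinear budget exactly when that budget reaches $n(N/n)^{1/(1+\kappa)}$ queries. An oracle that spends $P$ queries on preprocessing and $Q\le P$ queries per node exists exactly when $PQ^\kappa\ge N$. We also find the exponent of the best accuracy attainable from a partial crawl. The lower bounds hold for all adaptive algorithms, including those that have read enough to see that communities exist. The matching algorithm uses a second-order graph moment with long arms. At large constant degree, a minimum-volume step turns its output into the memberships themselves, without pure nodes.

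## 1. Introduction

Community detection is usually posed for a whole network. In practice one often cares about the customers of one firm or the authors of one field, and the surrounding network can only be crawled one node at a time. Huang & Fu (2019) designed their method for such a subgroup. It looks only at the neighbors of the nodes of interest and of a few reference nodes, and it needs neither pure nodes nor a Dirichlet prior. It does need these nodes to have common neighbors, which in a sparse network they almost never do. This raises the question of what the communities of a subgroup really cost.

### 1.1. Sparse MMSB and local queries

We use the mixed-membership stochastic blockmodel (MMSB) of Airoldi et al. (2008). The memberships $m_1,\dots,m_N$ are independent draws from a distribution $\pi$ on the probability simplex $\Delta\subset\mathbb R^k$, with mean $\mu$ and nonsingular second moment $\Sigma=\mathrm E[mm^\top]$. Given the memberships, the edges of an undirected graph $G$ are independent, with
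$$\Pr(A_{uv}=1)=\frac dN\,W(m_u,m_v),\qquad W(x,y)=x^\top By .$$
The matrix $B$ is symmetric and nonnegative, and is scaled so that $\mu^\top B\mu=1$. We fix $k,\pi,B$ and $d>1$, and let $N\to\infty$.

A *query* names a node and returns its list of neighbors. Queries may be adaptive and randomized. Degrees are $O(\log N)$ with high probability (w.h.p.), so charging for individual list entries would not change any exponent.

If the expected degree $d\,m^\top B\mu$ varies with $m$, one query per node already beats chance. We therefore study the remaining case, $B\mu=\mathbf 1$. Diagonalizing $B\Sigma$ then gives
$$W(x,y)=1+\sum_{i=1}^{k-1}\lambda_i\phi_i(x)\phi_i(y),\qquad |\lambda_1|\ge\dots\ge|\lambda_{k-1}|,\tag{1}$$
where the $\phi_i$ are linear functions that are centered and orthonormal under $\pi$. We assume $\lambda:=|\lambda_1|\in(0,1)$ and put
$$\kappa=\max\Big\{0,\frac{\log(d\lambda^4)}{\log d}\Big\},\qquad \alpha=\frac1{1+\kappa}.\tag{2}$$

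### 1.2. Moment methods and sublinear algorithms

Anandkumar et al. (2014) learn the MMSB from 3-star counts. Huang & Fu (2019) use 2-star counts followed by volume minimization, and Rubin-Delanchy et al. (2017) apply volume minimization to a spectral embedding. These methods need growing degrees. At constant degree, statistics of long paths beat chance above the Kesten–Stigum threshold $d\lambda^2>1$ (Massoulié, 2014; Mossel et al., 2018), with extensions to mixed memberships and graphons (Hopkins & Steurer, 2017; Abbe et al., 2020). Those algorithms read the whole graph.

Sublinear algorithms have mainly been studied for graphs made of expanders with small outer conductance $\varepsilon$. Testing this structure takes $N^{1/2+\Theta(\varepsilon)}$ queries (Chiplunkar et al., 2018, following Goldreich & Ron, 2002, and Czumaj et al., 2015). The clustering oracle of Gluch et al. (2021) answers in time $N^{b+O(\varepsilon)}$ after preprocessing time $N^{1-b+O(\varepsilon)}$. These results leave unspecified constants in the exponents. Their lower bounds show that two graph distributions look alike, so they give no information once the budget suffices to tell the two apart. Shen et al. (2026) trade time against memory for such oracles, and Basu et al. (2026) study exact recovery from noisy queries. Both are different questions from ours.

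### 1.3. This paper

We find the exact exponent for three problems: labeling a subgroup (Theorem 1), trading preprocessing against query time (Theorem 2), and estimating all nodes from a partial crawl (Theorem 3). The answers show a large economy of scale. With $d=20$ and $\lambda=0.8$, an oracle without preprocessing spends about $N^{0.59}$ queries on each node, yet $\sqrt N$ nodes together cost only about $N^{0.79}$.

The main work is the lower bound. In the range that matters, an algorithm can already learn the communities of polynomially many nodes and steer its crawl with that knowledge. We use two tools. The first is a second-moment inequality for adaptively chosen observations, which loses a logarithmic factor only at edges that reach a previously seen node. The second is a way of counting subgraphs that pays for only half of their edges.

We then recover the membership vectors without pure nodes (Theorem 4). This last result needs a large constant degree, and it attains the optimal exponents under an explicit nondegeneracy condition.

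## 2. A Long-Armed Graph Moment Construction

Choose $d_1$ slightly below $d$. Assign each edge independently to one of three graphs $G_1,G_2,G_3$, with probability $d_1/d$ for $G_1$ and equal probabilities for the other two. Write $A_2,A_3$ for the adjacency matrices of $G_2,G_3$, and put $p_2=(d-d_1)/(2N)$.

For a node $v$, let $f_v(x)$ be the number of self-avoiding paths of length $t$ from $v$ to $x$ in $G_1$. Draw a uniformly random set $\mathcal S_1$ of $n_1$ reference nodes, and let $F=[f_u]_{u\in\mathcal S_1}$. Our moments are
$$Y=F^\top(A_2-p_2\mathbf 1\mathbf 1^\top)F,\qquad y_v=F^\top(A_3-p_2\mathbf 1\mathbf 1^\top)f_v .\tag{3}$$

To see what they measure, fix a level $\lambda_*$ among the $|\lambda_i|$, usually $\lambda_*=\lambda$. Let $r$ be the number of indices with $|\lambda_i|\ge\lambda_*$, and write $\phi=(\phi_1,\dots,\phi_r)^\top$. Define
$$\Phi_i(v)=\sum_x f_v(x)\phi_i(m_x),\qquad x_{v,i}=\frac{\Phi_i(v)}{(d_1\lambda_i)^t},$$
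and put $x_v=(x_{v,i})_{i\le r}$ and $X=[x_u]_{u\in\mathcal S_1}$. We will show that $x_v$ is a noisy copy of $\phi(m_v)$. By (1), the leading parts of $Y$ and $y_v$ are $X^\top\Omega X$ and $X^\top\Omega x_v$, where
$$\Omega=\mathrm{Diag}\big(p_2\lambda_i(d_1\lambda_i)^{2t}\big)_{i\le r}.$$

Three remarks place this construction.

- Self-avoiding path counts come from Massoulié (2014). Counting held-out edges between two neighborhoods is the sphere comparison of Abbe & Sandon (2015). Gram matrices of sampled neighborhoods appear in Chiplunkar et al. (2018) and Gluch et al. (2021).
- The split into reference nodes and nodes of interest follows Huang & Fu (2019), but we use polynomially many references in place of $k-1$.
- The arms are too short for a single entry of $Y$ to be informative. Only the spectrum of $Y$ is.

## 3. Query Complexity from Path Counting

### 3.1. Interpretation

The following heuristic explains (2). The signal in $Y$ has norm about $n_1(d\lambda)^{2t}/N$, and the noise has norm about $d^t\sqrt{n_1/N}$. The signal wins when $n_1(d\lambda^2)^{2t}>N$. The references cost $P=n_1d^t$ queries and one more node costs $Q=d^t$, so this condition reads $PQ^\kappa>N$. For $n$ nodes, balancing $P$ against $nQ$ gives the total $n(N/n)^\alpha$. The theorems below say that no way of crawling does better.

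### 3.2. Exact exponents

**Definition 1.** An algorithm receives a uniformly random set $\mathcal S$ of $n$ *targets* and returns scores $g_v\in[-1,1]$. Its correlation is
$$\mathrm{corr}=\Big\|\frac1n\sum_{v\in\mathcal S}g_v(m_v-\mu)\Big\| .$$
It *succeeds* if $\liminf\mathrm E[\mathrm{corr}]>0$, and it *fails* if $\mathrm E[\mathrm{corr}]\to0$.

A *$(P,Q)$-oracle* first makes at most $P$ queries. Given any node $v$, it then computes $g_v$ from the stored answers, shared random bits and at most $Q$ further queries. Its correlation is measured over all $N$ nodes.

**Theorem 1 (subgroups).** *Let $\nu,\gamma\in(0,1)$ and $n=\lceil N^\nu\rceil$. If $\gamma>\nu+(1-\nu)\alpha$, some algorithm with $N^\gamma$ queries succeeds. If $\gamma<\nu+(1-\nu)\alpha$, every algorithm with $N^\gamma$ queries fails.*

**Theorem 2 (oracles).** *Let $a,b\in[0,1)$. If $\max\{a,b\}+\kappa b>1$, some $(N^a,N^b)$-oracle succeeds. If $\max\{a,b\}+\kappa b<1$, every $(N^a,N^b)$-oracle fails.*

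A crawl also gives faint information about the network as a whole. For nonzero $g\in\mathbb R^N$, define its squared correlation with the leading community directions by
$$\mathrm{acc}(g)=\frac1{N\|g\|^2}\sum_{i:\,|\lambda_i|=\lambda}\Big(\sum_v g_v\phi_i(m_v)\Big)^2 .$$

**Theorem 3 (partial crawls).** *Let $d\lambda^4>1$ and $\alpha<a<1$. Put $\delta=N^{a-1}$ and $\beta=\log(d\lambda^2)/\log(d\lambda^4)$. For every $\varepsilon>0$, some algorithm with $\delta N$ queries achieves $\mathrm{acc}\ge\delta^\beta N^{-\varepsilon}$ w.h.p., and every algorithm with $\delta N$ queries has $\mathrm{acc}\le\delta^\beta N^{\varepsilon}$ w.h.p.*

The negative statements allow unlimited computation and full knowledge of $\pi$, $B$ and $d$. All proofs are in the supplementary material.

## 4. Algorithm

Algorithm 1 extends the leading eigenvectors of $Y$ to new nodes by the Nyström formula (Williams & Seeger, 2001).

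> **Algorithm 1: Long-armed moment oracle**
>
> *Preprocessing*
> 1. Sample $\mathcal S_1$ and query all nodes within $G_1$-distance $t$ of it.
> 2. Form $Y$. Let the diagonal matrix $\Lambda$ hold its $r$ eigenvalues of largest absolute value, and let $V$ hold the corresponding orthonormal eigenvectors.
>
> *On input $v$*
>
> 3. Query all nodes within $G_1$-distance $t$ of $v$, and form $y_v$.
> 4. Return $\hat x_v=\sqrt{n_1}\,\Lambda^{-1}V^\top y_v$.

We write $\mathrm{avg}_v$ for the average over all nodes.

**Proposition 1.** *Suppose $d_1\lambda_*^4>1$, and put $\kappa_1=\log(d_1\lambda_*^4)/\log d_1$. Let $0<b<1/(1+\kappa_1)$ and $0<\eta<\kappa_1b$. Take*
$$t=\lfloor b\log_{d_1}N\rfloor,\qquad n_1=\lceil N^{1+\eta}(d_1\lambda_*^2)^{-2t}\rceil .$$
*Then w.h.p. the preprocessing makes at most $N^{1-\kappa_1b+2\eta}$ queries, every call makes at most $N^{b+\eta}$, and there is an $r\times r$ matrix $H$ with*
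$$\mathrm{avg}_v\|\hat x_v-Hx_v\|^2=o(1),\qquad \|H\|\le1+o(1),\qquad \|H^{-1}\|\le(1+o(1))\frac{\|X\|}{\sqrt{n_1}} .$$

To obtain memberships, we average polynomial features of $\hat x$ over the neighbors of $v$. This gives approximately $\Xi m_v$ for an unknown matrix $\Xi$, which is the situation that Huang & Fu (2019) resolve by volume minimization. Two conditions are needed.

First, call $\pi$ *volume-identifiable* if $\Delta$ is the unique simplex of least volume containing its support. This holds whenever the support contains the columns of a sufficiently scattered matrix (Fu et al., 2015; Lin et al., 2015; see Huang & Fu, 2019, Theorem 1). Pure nodes are not required.

Second, call the level $\lambda_*$ *spanning* if the vectors $\mathrm E[m\,q(\phi(m))]$ span $\mathbb R^k$ as $q$ ranges over polynomials. The lowest level $|\lambda_{k-1}|$ is always spanning, since $\Sigma$ is nonsingular. The top level $\lambda$ is spanning in each of these cases:

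1. All the $|\lambda_i|$ are equal.
2. The support of $\pi$ is finite and $\phi_1$ is injective on it.
3. The prior is Dirichlet and the values $\phi_1(e_j)$ are distinct. Indeed, if $\alpha_0$ is the total Dirichlet parameter, then $\mathrm E[(e_j^\top m)(1-s\phi_1(m))^{-\alpha_0-1}]$ equals $\mu_j/(1-s\phi_1(e_j))$ times a factor that does not depend on $j$. These $k$ functions of $s$ are linearly independent.

**Theorem 4 (memberships without pure nodes).** *Let $B$ be nonsingular, $\pi$ volume-identifiable and $\lambda_*$ spanning. For every $\varepsilon>0$ there is $d_0$ such that the following holds for $d\ge d_0$. With the budgets in the positive parts of Theorems 1 and 2, computed from $\lambda_*$ in place of $\lambda$, one can return $\hat m_v\in\Delta$ with*
$$\limsup_{N\to\infty}\ \mathrm E\min_\Pi\ \mathrm{avg}_v\|\hat m_v-\Pi m_v\|\le\varepsilon .$$
*Here $\Pi$ ranges over permutation matrices, and in the setting of Theorem 1 the average is over $\mathcal S$.*

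When the top level is spanning, accurate memberships therefore have the same exponents as merely beating chance, and these exponents are optimal.

## 5. Conclusion

One number, $\kappa$, determines the cost of labeling a subgroup, the trade-off for community oracles and the value of a partial crawl. Second-order moments attain all three limits. We have not determined the $N^{o(1)}$ factors, the exponents for growing degrees, or the exact exponent for full memberships when the top level is not spanning.

## References

Abbe, E., Li, S., and Sly, A. Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695, 2020.

Abbe, E. and Sandon, C. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. *FOCS*, 2008.

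Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. Mixed membership stochastic blockmodels. *JMLR*, 9, 2008.

Anandkumar, A., Ge, R., Hsu, D., and Kakade, S. M. A tensor approach to learning mixed membership community models. *JMLR*, 15, 2014.

Basu, S., Mukherjee, M., Oettershagen, L., and Thejaswi, S. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.

Chiplunkar, A., Kapralov, M., Khanna, S., Mousavifar, A., and Peres, Y. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.

Czumaj, A., Peng, P., and Sohler, C. Testing cluster structure of graphs. *STOC*, 2015.

Fu, X., Ma, W.-K., Huang, K., and Sidiropoulos, N. D. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*, 63, 2015.

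Girish, U., Tal, A., and Wu, K. Fourier growth of parity decision trees. *CCC*, 2021.

Gluch, G., Kapralov, M., Lattanzi, S., Mousavifar, A., and Sohler, C. Spectral clustering oracles in sublinear time. *SODA*, 2021.

Goldreich, O. and Ron, D. Property testing in bounded degree graphs. *Algorithmica*, 32, 2002.

Hopkins, S. B. and Steurer, D. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264, 2017.

Huang, K. and Fu, X. Detecting overlapping and correlated communities without pure nodes: identifiability and algorithm. *ICML*, 2019.

Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.*, 53, 2015.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

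Mossel, E., Neeman, J., and Sly, A. A proof of the block model threshold conjecture. *Combinatorica*, 38, 2018.

Robbins, H. E. A theorem on graphs, with an application to a problem of traffic control. *Amer. Math. Monthly*, 46, 1939.

Rubin-Delanchy, P., Priebe, C. E., and Tang, M. Consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel. arXiv:1705.04518, 2017.

Shen, R., Zhu, X., Peng, P., and Huang, Z. Sublinear spectral clustering oracle with little memory. arXiv:2604.14981, 2026.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

# Supplementary Material

Constants $c,C>0$ depend only on fixed parameters, and $\tilde O$ hides powers of $\log N$.

## A. The Lower Bound in Theorem 1

We may assume $\gamma>\nu$. Put $R=N^\gamma$, $\delta=R/N$ and $p=d/N$. Fix $\mathcal S$ and the algorithm's random bits. All bounds below are uniform in these choices.

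The hypothesis on $\gamma$ says that $(1-\gamma)(1+\kappa)>\kappa(1-\nu)$. Choose $\kappa'\in(\kappa,1)$ with
$$(1-\gamma)(1+\kappa')>\kappa'(1-\nu).\tag{4}$$
By (2), $d^{-(1-\kappa')/2}>\lambda^2$. So we can choose $d'>d$ and constants
$$\lambda^2<\theta_1<\theta_2<\theta:=(d')^{-(1-\kappa')/2}<1 .$$

### A.1. The likelihood ratio

Let $\bar w=\max\{2,\max_{ij}B_{ij}\}$. Generate $G$ in two stages. First put each pair in a *skeleton* with probability $\bar wp$, independently of the memberships. Then declare each skeleton edge *real* with probability $W/\bar w$, and a *ghost* otherwise. The real edges form $G$.

When the algorithm queries $x$, we examine all previously unexamined pairs $\{x,y\}$, one at a time in a fixed order. We record whether each is absent, real or a ghost. The algorithm sees only the real edges, so its output is a function of this record. Let $\Gamma$ be the set of skeleton edges found.

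Targets are *touched* from the start. Any other node becomes touched when it is queried or when an edge at it is found. An edge $\{x,y\}$ found while querying $x$ is a *tree edge*, with parent $x$ and child $y$, if $y$ was untouched. Otherwise it is a *collision*. The tree edges form a rooted forest in which every target is a root. For $J\subseteq\Gamma$, let $\ell(J)$ and $s(J)$ be its numbers of tree edges and collisions.

Let $\mathbb P$ be the law of the model, and let $\mathbb Q$ be the law obtained by replacing $W$ by $1$. Put $\xi_e=1$ for a real edge and $\xi_e=-1/(\bar w-1)$ for a ghost. Under $\mathbb Q$, given the skeleton, the $\xi_e$ are independent and centered, with $|\xi_e|\le1$.

Write $h_{\{x,y\}}=W(m_x,m_y)-1$. Given all memberships, the outcome of a skeleton edge $e$ has likelihood ratio $1+\xi_eh_e$. Hence the target memberships $m_{\mathcal S}$ and the record have joint likelihood ratio
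$$L=\sum_{J\subseteq\Gamma}c(J)\prod_{e\in J}\xi_e,\qquad c(J)=\mathrm E\Big[\prod_{e\in J}h_e\,\Big|\,m_{\mathcal S}\Big],$$
where the expectation is under the prior. Call $J$ *admissible* if all its nodes of degree one are targets. By (1), $c(J)=0$ for every other $J$.

Let $o(J)$ be the number of nodes that have a parent and meet at least two edges of $J$ other than their parent edge.

**Lemma 1.** *Every admissible $J\subseteq\Gamma$ satisfies $2^{o(J)}c(J)^2\le C^{s(J)}\lambda^{2\ell(J)}$.*

*Proof.* Let $u$ be the number of non-target nodes of $J$ with no parent edge in $J$. Then $J$ has $\ell+u$ non-target nodes, and summing degrees gives
$$\sum_{\text{targets}}\deg_J+\sum_{\text{other nodes of }J}(\deg_J-2)+2u=2s .$$
So $o(J)\le2s$. Cut $J$ at its targets and at its nodes of degree at least three. By the same identity this leaves at most $3s$ paths, possibly closed. There are also at most $s$ uncut cycles, since each contains a collision.

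Integrating out the interior of a path with $j$ edges gives $\sum_i\lambda_i^j\phi_i(m_x)\phi_i(m_y)$. An uncut cycle with $j$ edges gives $\sum_i\lambda_i^j$. Both are at most $C\lambda^j$ in absolute value. Multiply these bounds. ∎

### A.2. A second-moment inequality for adaptive observations

The terms of $L$ are not orthogonal, because $\Gamma$ depends on the $\xi_e$. The next lemma replaces orthogonality. It is close in spirit to martingale bounds on the Fourier growth of decision trees (Girish et al., 2021).

**Lemma 2.** *There is $K=O(\log N)$ such that*
$$\mathrm E_{\mathbb Q}[L^2/T]\le3,\qquad\text{where }\ T=\sum_{J\subseteq\Gamma\text{ admissible}}K^{s(J)}\theta_1^{\ell(J)} .$$

*Proof.* Put $\omega=\theta_1/\lambda^2>1$, and choose an integer $q=O(\log N)$ with $\omega^q\ge N^2$. Condition on $m_{\mathcal S}$ and on the whole skeleton. Edges are now found one at a time. The next edge, and whether it is a collision, are determined by the earlier outcomes.

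Let $\Gamma'$ be the set found so far. For each set $U$ of skeleton edges not yet found, define
$$z(U)=\sum_{J\subseteq\Gamma'}c(U\cup J)\prod_{e\in J}\xi_e,\qquad w(U)=\sum_{J\subseteq\Gamma'}c(U\cup J)^2\,\omega^{\ell(J)}(2q\omega)^{s(J)}2^{o(U\cup J)} .$$
Here $o(\cdot)$ counts only nodes that already have a parent. Let $\rho(U)=z(U)^2/w(U)$, with $0/0=0$, and let
$$\Psi=\sum_UN^{-2|U|}\rho(U)^q .$$
Initially $\Psi\le(1+N^{-2})^{N^2}\le3$.

Suppose $e$ is found next, and fix $U\not\ni e$. Write $z,w,\rho$ for the current values at $U$, and $z_e,w_e,\rho_e$ for those at $U\cup\{e\}$. Primes denote the new values at $U$, so that $z'=z+\xi_ez_e$. We claim that
$$\mathrm E[(\rho')^q\mid\text{past}]\le\max\{\rho,\rho_e/\omega\}^q\le\rho^q+N^{-2}\rho_e^q .\tag{5}$$

If $e$ is a collision, then $w'=w+2q\omega w_e$. Convexity and the two-point inequality of Bonami (1970) give
$$\mathrm E(z+\xi_ez_e)^{2q}\le\tfrac12\big[(z+z_e)^{2q}+(z-z_e)^{2q}\big]\le(z^2+2qz_e^2)^q .$$
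This implies (5).

If $e$ is a tree edge, its child $y$ is not a target and meets no edge of $\Gamma'$. There are three cases.

- If $y$ meets no edge of $U$, every coefficient in $z_e$ and $w_e$ vanishes. Thus $\rho'=\rho$.
- If $y$ meets one edge of $U$, every coefficient in $z$ and $w$ vanishes. Thus $\rho'\le\rho_e/\omega$.
- Otherwise $w'=2(w+\omega w_e)$ and $(z')^2\le2(z^2+z_e^2)$.

Each case gives (5). Summing (5) over $U$ shows that $\Psi$ is a supermartingale. At the end, therefore, $\mathrm E\rho(\emptyset)^q\le3$, and so $\mathrm E\rho(\emptyset)\le3$. At that time $z(\emptyset)=L$, and Lemma 1 gives $w(\emptyset)\le T$. ∎

### A.3. The shape of the explored graph

For a touched node $z$, let $D_j(z)$ be its descendants exactly $j$ levels below it. Put $\tau_j=\theta^{-2j}/\delta$. Let $D^*_j(z)$ be the first $\lfloor\tau_j\rfloor$ nodes to join $D_j(z)$, or all of them if there are fewer. Call $z$ *heavy* if $D_j^*(z)\ne D_j(z)$ for some $j$ at the end of the run, and *light* otherwise. A cycle is light if all its nodes are light.

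**Lemma 3.** *There is $M=(\log N)^{O(1)}$ such that the following hold w.h.p. under $\mathbb P$.*

(a) *At most $MR$ nodes are touched, and all degrees in $\Gamma$ are at most $M$.*

(b) *At most $n$ nodes are heavy.*

(c) *For all $z$ and $j$, at most $M\theta^{-2j}$ collision ends lie in $D^*_j(z)$.*

(d) *Every admissible $J\subseteq\Gamma$ has $s(J)\le C\ell(J)/\log N+nN^{-c}$. If $J$ is a cycle, the last term can be dropped.*

(e) $\sum_{\text{light cycles }Z}\theta_2^{\ell(Z)}\le1$.

*Proof.* We use one fact repeatedly. Suppose trials are selected on the basis of the past. Let $I$ count the successes, and let $\bar I$ be the sum of their conditional probabilities. The usual exponential supermartingale gives $\mathrm E\exp(uI-(e^u-1)\bar I)\le1$ for $u>0$. Hence, for fixed $\eta>0$ and any $x<1$,
$$\Pr\big(I>(1+\eta)\bar I+C_\eta\log N\big)\le N^{-5},\qquad \Pr(I\ge j,\ \bar I\le x)\le3x^j .\tag{6}$$
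Given the past, each examined pair is a skeleton edge with probability $\bar wp$.

*(a)* Apply (6) level by level to breadth-first search in the skeleton. W.h.p. every skeleton ball of radius $j$ has at most $C(2\bar wd)^j\log N$ nodes. The case $j=1$ gives (a).

*(b)* We first show that $|D_j(z)|=\tilde O((d')^j)$ for all $z,j$. Condition on the memberships. Since $W$ is bilinear, w.h.p. $\sum_yW(m_x,m_y)\le(1+\eta)N$ for all $x$. Let $O_j$ be the set of queried nodes in $D_j(z)$. By (6), they have at most $(1+\eta)^2d|O_j|+C\log N$ children along real edges.

Next consider children along ghost edges that are later queried. Condition also on $G$, which determines the entire query sequence. The non-edges of $G$ are then ghosts independently, each with probability at most $\bar wp$. Apply (6) to the pairs joining $O_j$ to nodes queried later. This bounds the number of such children by $2\bar wpR|O_j|+C\log N$.

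Since $pR\to0$, a small $\eta$ gives $|O_{j+1}|\le d'|O_j|+C\log N$. Together with the degree bound, this proves the estimate for $|D_j(z)|$.

Now $\tau_j=(d')^{j(1-\kappa')}/\delta$. So $|D_j(z)|>\tau_j$ forces $(d')^{-j\kappa'}=\tilde O(\delta)$, and hence $1/\tau_j=\tilde O(\delta^{1/\kappa'})$. For fixed $j$ the sets $D_j(z)$ are disjoint, so at most $MR/\tau_j$ of them are this large. Summing a geometric series in $j$ bounds the number of heavy nodes by $\tilde O(N\delta^{1+1/\kappa'})$. By (4), this is less than $n$.

*(c)* Select the examined pairs whose nodes are both already touched, with one in $D^*_j(z)$. Under (a) there are at most $\tau_jMR$ of them, so $\bar I=\tilde O(\theta^{-2j})$. Apply (6) and enlarge $M$.

*(d)* Let $\epsilon=(1-\gamma)/4$. Take $\varrho=\lfloor c_0\log N\rfloor$, with $c_0$ so small that skeleton balls of radius $10\varrho$ have at most $N^\epsilon$ nodes. *Current distance* means distance in the graph found so far. We establish three properties.

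(i) The girth of $\Gamma$ exceeds $10\varrho$. Indeed, at most $RN^\epsilon$ pairs are examined while at current distance at most $10\varrho$. By (6), w.h.p. none of them is an edge.

(ii) Every ball of radius $3\varrho$ in $\Gamma$ contains $O(1)$ collisions. Say that a collision is *near* $z$ if, when found, it has an end within current distance $6\varrho$ of $z$. The relevant trials have $\bar I\le N^\epsilon MR\bar wp\le N^{-2\epsilon}$. By (6), w.h.p. no node has $j_0=\lceil1/\epsilon\rceil$ collisions near it.

We claim that a subtree of $\Gamma$ with diameter at most $6\varrho$ and at least $2^j-1$ collisions has a node near which $j$ of these collisions lie. Delete its edges in reverse order of discovery. Each tree edge deleted before the first collision removes a leaf. Deleting that collision splits the remaining tree into two parts, one of which has at least $2^{j-1}-1$ collisions. The deleted collision is near every node of that part, so the claim follows by induction. By (i), balls of radius $3\varrho$ are trees, so they contain fewer than $2^{j_0}$ collisions.

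(iii) At most $nN^{-c}$ collisions have, when found, both ends within current distance $2\varrho$ of $\mathcal S$. This follows from (6), since $\bar I\le(nN^\epsilon)^2\bar wp=O(nN^{-2\epsilon})$.

Now let $J$ be admissible. By (i), a component of diameter less than $2\varrho$ is a tree, so it contains a short path between two targets. The last edge found on that path is a collision counted in (iii). By (ii), such components contain $O(nN^{-c})$ collisions in total. A cycle is never such a component.

In the other components, choose a maximal set of nodes at mutual $J$-distance greater than $2\varrho$. Their $J$-balls of radius $\varrho$ are disjoint, and each has at least $\varrho$ edges. Their balls of radius $3\varrho$ cover all edges of these components. By (ii), these components contain at most $C(\ell+s)/\varrho$ collisions. This proves (d).

*(e)* The collisions on a path split it into forest paths, possibly of length zero. Each goes up $i$ steps to a node $z$ and then down $j$ steps. Call the path *tame* if every such piece has its ends in $D_i^*(z)$ and $D_j^*(z)$ respectively. Tameness is determined as soon as the path has been found.

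We count tame paths with $\ell$ tree edges and $s-1$ collisions, assuming (a) and (c). Traverse each in a direction with at most $\ell/2$ downward steps. There are at most $MR$ starting nodes and $\binom{\ell+2s}{2s}$ patterns of up and down lengths. Upward steps are forced. A descent of length $j$ followed by a collision has at most $M\theta^{-2j}$ choices, and the final descent has at most $\theta^{-2j}/\delta$. The count is therefore at most
$$NM^s\binom{\ell+2s}{2s}\theta^{-\ell}.$$

The last edge found on a light cycle is a collision that closes a tame path. The pair of ends of a path is examined at most once, and it is an edge with probability $\bar wp$. Stop the run when (a) or (c) first fails. The expected number of cycles with parameters $(\ell,s)$ closed from tame paths by then is at most $CM^s\binom{\ell+2s}{2s}\theta^{-\ell}$.

By (d), only $1\le s\le C\ell/\log N$ matters. In that range $\ell\ge c\log N$, and the last bound is $e^{o(\ell)}\theta^{-\ell}$ uniformly. Multiplying by $\theta_2^\ell$ and summing gives $o(1)$. Markov's inequality proves (e). ∎

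### A.4. Counting admissible subgraphs

**Lemma 4.** *Properties (a)–(e) imply $T\le e^{o(n)}$.*

*Proof.* For an admissible $J$ with parameters $(\ell,s)$, choose a maximal family $\mathcal Z$ of node-disjoint light cycles in $J$. Let $\ell_0$ be the number of tree edges in $\mathcal Z$. We count the possible $J$ given $\mathcal Z,\ell,s$.

Let the *base* consist of the targets, the heavy nodes and the nodes of $\mathcal Z$. It has at most $2n+\ell+s$ elements. Let $J'$ be $J$ with the edges of $\mathcal Z$ removed.

*Orientation.* Every nonempty set of non-base nodes of $J$ has at least two edges of $J$ leaving it. Otherwise, since its nodes have degree at least two, it would span at least as many edges as nodes. It would then contain a light cycle disjoint from $\mathcal Z$, contradicting maximality.

Contracting the base to one point therefore turns $J'$ into a connected multigraph without bridges. Every such multigraph has a strongly connected orientation (Robbins, 1939). The reverse orientation is also strongly connected. Choose the one in which at most $(\ell-\ell_0)/2$ tree edges point from parent to child.

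*Decomposition.* Initially call the base nodes *known*. While some collision of $J'$ is unused, take a shortest directed trail that starts at a known node and ends with an unused collision. Mark that collision as used and the nodes of the trail as known.

By minimality, all earlier edges of the trail are tree edges whose heads were unknown, and hence light. So the trails are edge-disjoint. Each goes up $i$ steps, goes down $j$ steps and crosses a collision. The values of $j$ sum to at most $(\ell-\ell_0)/2$.

Given its start and $(i,j)$, a trail has at most $M^2\theta^{-2j}$ possibilities. For $j=0$ this follows from (a). For $j\ge1$, choose the first downward step by (a), and apply (c) to the light node that it reaches.

*Encoding.* List the base in a fixed order and scan the list. At each node, write down all trails that start there, and append their unlisted nodes to the list. Every trail is eventually written down, by induction on the order in which the trails were chosen. The starting positions form a nondecreasing sequence of at most $s$ numbers, each at most $2(n+\ell+s)$. There are at most $\binom{2n+2\ell+3s}{s}$ such sequences and at most $\binom{\ell+2s}{2s}$ patterns of lengths. Together with $\mathcal Z$, the trails determine all collisions of $J$.

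From any tree edge of $J$, one can descend within $J$ to the end of a collision, because a child is never a target. The tree edges of $J$ are thus a union of at most $2s$ edge-disjoint upward paths that start at collision ends. Their lengths determine them, which gives at most $\binom{\ell+2s}{2s}$ choices.

The number of possible $J$ is therefore at most
$$\binom{2n+2\ell+3s}{s}\binom{\ell+2s}{2s}^2M^{2s}\,\theta^{-(\ell-\ell_0)} .$$

*Summation.* Use $\binom xy\le(1+u)^xu^{-y}$ with $u=1/\log N$. By (d), the factors preceding $\theta^{-(\ell-\ell_0)}$, multiplied by $K^s$ and summed over $s$, total $e^{o(n+\ell)}$ uniformly in $\ell$. Since $\theta_1<\theta_2<\theta$,
$$T\le e^{o(n)}\sum_{\mathcal Z}\sum_{\ell\ge\ell_0}\theta_2^{\ell}\,\theta^{-(\ell-\ell_0)}\le Ce^{o(n)}\prod_{\text{light cycles }Z}\big(1+\theta_2^{\ell(Z)}\big).$$
Now apply (e). ∎

### A.5. Completion of the proof

We finish by transferring an exponentially unlikely event between two models, as in Achlioptas & Coja-Oghlan (2008). By Lemmas 3 and 4, there is a deterministic sequence $\epsilon_N\to0$ with $\mathbb P(T>e^{\epsilon_Nn})\to0$. For any event $\mathcal E$ determined by $m_{\mathcal S}$ and the record, Cauchy–Schwarz and Lemma 2 give
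$$\mathbb P(\mathcal E)\le o(1)+\mathrm E_{\mathbb Q}\big[L\,1_{\mathcal E}\,1_{\{T\le e^{\epsilon_Nn}\}}\big]\le o(1)+\big(3e^{\epsilon_Nn}\,\mathbb Q(\mathcal E)\big)^{1/2}.$$
Take $\mathcal E=\{\mathrm{corr}\ge\varepsilon\}$. Under $\mathbb Q$ the scores are independent of $m_{\mathcal S}$, so Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le2ke^{-2\varepsilon^2n/k}$. Thus $\mathbb P(\mathcal E)\to0$ for every $\varepsilon>0$. Since corr is bounded, the algorithm fails. ∎

## B. Analysis of Algorithm 1

**Lemma 5.** *Let $d_1>1$, $0<b<1$, $t=\lfloor b\log_{d_1}N\rfloor$ and $D=d_1^t$.*

(i) *If $d_1\lambda_i^2>1$, then $\mathrm E(x_{v,i}-\phi_i(m_v))^2\to1/(d_1\lambda_i^2-1)$. Moreover, the average of $x_{v,i}\phi_j(m_v)$ over a node set tends to $1_{\{i=j\}}$ in probability, provided the set is independent of the model and its size tends to infinity.*

(ii) *For all $i$, $\mathrm E\Phi_i(v)^2=O\big(t\max\{d_1,d_1^2\lambda_i^2\}^t\big)$. Also $\mathrm E\|f_v\|^2=O(D)$.*

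(iii) *Fix $\eta>0$. W.h.p. at most $N^{\eta/10}D$ paths of each length $j\le t$ start at any node. If $n_1D\le N$, then w.h.p. every row sum of $F$ is at most $N^{\eta/10}$.*

*Proof.* Fix $q$, and consider $q$ paths of length at most $t$ whose union is connected, with $e$ edges and $e+1-\chi$ nodes. Integrating along a spanning tree, using $B\mu=\mathbf 1$, shows that the union lies in $G_1$ with probability at most $(d_1/N)^e\bar w^\chi$.

The union is a subdivision of a multigraph with $O(q+\chi)$ edges, and each path is a union of subdivided edges. So there are $(\log N)^{O(\chi+1)}$ possible shapes. With one endpoint prescribed, the expected number of such tuples in $G_1$ is at most
$$(\log N)^{O(\chi+1)}\,d_1^{\,e}\,N^{-\chi}.\tag{7}$$
Prescribing a second, distinct endpoint gives another factor $1/N$.

By (1), $\mathrm E[\Phi_i(v)\mid m_v]=(1+o(1))(d_1\lambda_i)^t\phi_i(m_v)$. In $\mathrm E\Phi_i(v)^2$, pairs of paths that share their first $j$ edges and are otherwise disjoint contribute $(1+o(1))d_1^{2t-j}\lambda_i^{2(t-j)}$. All other pairs have $\chi\ge1$, and by (7) they contribute $\tilde O(D^2/N)=o(D)$. Summing over $j$ gives the first assertions of (i) and (ii). Two distinct paths with the same ends have $\chi\ge1$, which gives the bound on $\|f_v\|^2$.

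For $u\ne v$, pairs of disjoint paths from $u$ and $v$ have factorizing expectations. Pairs that meet contribute $\tilde O(D^2/N)=o((d_1\lambda_i)^{2t})$. So the terms in the average in (i) have bounded variances and covariances $o(1)$. Chebyshev's inequality applies.

By (7), the $q$-th moment of the number of length-$j$ paths from a node is $\tilde O(D^q)$. For a row sum, consider $q$ paths from one node that have $j$ distinct far ends. These ends all lie in $\mathcal S_1$ with probability at most $(n_1/N)^j$. Add the paths one at a time. A path that brings a new edge either has a new far end or increases $\chi$, so $e\le t(j+\chi)$. The $q$-th moment of a row sum is thus at most
$$\sum_{j\le q,\ \chi\ge0}(\log N)^{O(\chi+1)}(n_1D/N)^j(D/N)^\chi=\tilde O(1).$$
Markov's inequality with a large fixed $q$, followed by a union bound, proves (iii). ∎

**Proof of Proposition 1.** We have $n_1\to\infty$ and $n_1D=\Theta(N^{1+\eta-\kappa_1b})\le N$. Lemma 5(iii) gives both query bounds. It also gives $\|F\|^2\le N^{\eta/5}D$, since $\|F\|^2$ is at most the largest row sum times the largest column sum. Put
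$$\sigma=n_1\min_i|\Omega_{ii}|=\Theta(N^\eta\lambda_*^{-2t}),\qquad\text{so that}\qquad D\sqrt{n_1/N}=\Theta(\sigma N^{-\eta/2}).\tag{8}$$

*The matrix $Y$.* Given the memberships and $G_1$, the edges of $G_2$ are independent, and
$$\mathrm EA_2=p_2[W(m_x,m_y)]_{x,y}+E .$$
The entries of $E$ are $O(1/N)$ on the diagonal and on edges of $G_1$, and $O(1/N^2)$ elsewhere. Thus w.h.p. $\|E\|=\tilde O(1/N)$ and $\|F^\top EF\|=o(\sigma)$. By Lemma 5(ii), the directions $i>r$ in (1) contribute a matrix of expected norm $o(\sigma)$ to $Y$.

The fluctuation $F^\top(A_2-\mathrm EA_2)F$ is a sum of independent centered symmetric matrices, one for each pair of nodes. Each has norm at most $2N^{\eta/5}$. The sum of their expected squares has norm at most $C\|F\|_F^2\|F\|^2/N\le Cn_1\|F\|^4/N$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of norm exceeding $x$ by $2n_1\exp(-x^2/(2v+2bx/3))$, where $v$ and $b$ denote these variance and norm bounds. So w.h.p. the fluctuation has norm
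$$\tilde O\big(N^{\eta/5}D\sqrt{n_1/N}+N^{\eta/5}\big)=o(\sigma).$$
Altogether, $\|Y-X^\top\Omega X\|=o(\sigma)$ w.h.p.

*The eigenvectors.* Let $X_0=[\phi(m_u)]_{u\in\mathcal S_1}$. Lemma 5(i) gives $XX_0^\top/n_1\to I$, and the law of large numbers gives $X_0X_0^\top/n_1\to I$. So the least singular value of $X$ is at least $(1-o(1))\sqrt{n_1}$.

The $r$ nonzero eigenvalues of $X^\top\Omega X$ therefore have absolute value at least $(1-o(1))\sigma$. By the Davis–Kahan theorem, the span of $V$ is within angle $o(1)$ of the row space of $X$. Hence $X_V:=XV$ also has least singular value at least $(1-o(1))\sqrt{n_1}$. Since $\Lambda=V^\top YV=X_V^\top\Omega X_V+o(\sigma)$, the matrix
$$H:=\sqrt{n_1}\,\Lambda^{-1}X_V^\top\Omega=(I+o(1))\sqrt{n_1}\,X_V^{-1}$$
satisfies the stated norm bounds. Also $\|\Lambda^{-1}\|\le2/\sigma$.

*The calls.* Write $y_v=X^\top\Omega x_v+e_v$, so that $\hat x_v-Hx_v=\sqrt{n_1}\Lambda^{-1}V^\top e_v$. It remains to show that $\mathrm{avg}_v\|V^\top e_v\|^2=o(\sigma^2/n_1)$ w.h.p.

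The directions $i>r$ contribute $p_2\sum_{i>r}\lambda_i\Phi_i(v)(\Phi_i(u))_{u\in\mathcal S_1}$ to $e_v$. This term meets the required bound by Lemma 5(ii).

Now condition on the memberships, $\mathcal S_1$, $G_1$ and $G_2$, which fixes $V$. The edges of $G_3$ are independent, with a mean of the same form as above. The fluctuation and the correction $E$ contribute $O(\|F\|^2\|f_v\|^2/N)$ to the conditional mean square. On average over $v$ this is $O_P(N^{\eta/5}D^2/N)$, which is $o_P(\sigma^2/n_1)$ by (8). ∎

## C. Proofs of the Theorems

Any run that would exceed its budget is stopped. W.h.p. this never happens.

**Positive parts of Theorems 1 and 2.** Their hypotheses force $\kappa>0$. Use Algorithm 1 with $\lambda_*=\lambda$. By Proposition 1, Lemma 5(i) and Markov's inequality, with probability at least $1/2$ we have
$$\|H^{-1}\|\le C,\qquad \mathrm{avg}_v\|\hat x_v\|^2\le C,\qquad \mathrm{avg}_v\,\hat x_v\phi(m_v)^\top=H+o(1).$$
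So $\mathrm{avg}_v\,\hat x_{v,1}\phi(m_v)$ has norm at least $1/C-o(1)$. Clipping $\hat x_{v,1}$ to $[-C',C']$ changes this vector by $O(1/C')$. Take $C'$ large, and let $g_v$ be the clipped value divided by $C'$. Since $\phi$ is linear and $\phi(\mu)=0$, this oracle succeeds. By Jensen's inequality it also succeeds on a random target set.

Taking $d_1$ close to $d$ and $\eta$ small gives costs arbitrarily close in exponent to $(N^{1-\kappa b'},N^{b'})$, for any $b'\in(0,\alpha)$. For Theorem 1, take $b'=(1-\nu)\alpha$. Then $1-\kappa b'$ and $\nu+b'$ both equal $\nu+(1-\nu)\alpha$.

For Theorem 2, take $b'$ just below $\min\{b,\alpha\}$. If $b\le\alpha$, the hypothesis gives $a>1-\kappa b$, as required. If $b>\alpha$, the preprocessing exponent is close to $\alpha$, so each call can repeat the preprocessing from the shared random bits. ∎

**Negative part of Theorem 2.** Here $b<\alpha$ and $a<1-\kappa b$. Choose $\nu\in(0,1)$ with $1-\nu$ slightly above $b/\alpha$. Then
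$$\max\{a,\nu+b\}<\nu+(1-\nu)\alpha .\tag{9}$$
Running the oracle on $\lceil N^\nu\rceil$ random targets costs $O(N^a+N^{\nu+b})$ queries, so this algorithm fails by Theorem 1. By Jensen's inequality, its expected correlation is at least that of the oracle. ∎

**Theorem 3.** Put $b_0=(1-a)/\kappa<\alpha$, so that $\delta^\beta=N^{-b_0(1+\kappa)/2}$.

For the algorithm, run the preprocessing with $\lambda_*=\lambda$, with $b$ slightly above $b_0$, $d_1$ close to $d$ and $\eta$ small. It makes at most $N^a$ queries. Return $g=Fw$, where $w$ is the first column of $V$. The proof of Proposition 1 gives $\|Xw\|^2\ge(1-o(1))n_1$ and $\|g\|^2\le N^{\eta/5}D$. Therefore
$$\mathrm{acc}(g)\ge(1-o(1))\frac{n_1(d_1\lambda)^{2t}}{N^{1+\eta/5}D}\ge(d_1\lambda^2)^{-t}\ge\delta^\beta N^{-\varepsilon}.$$

Conversely, suppose some algorithm has $\mathrm{acc}>\delta^\beta N^\varepsilon$ with probability bounded away from zero along a subsequence. Take $b$ so close below $b_0$ that $t=\lfloor b\log_dN\rfloor$ satisfies $(d\lambda^2)^t\delta^\beta\ge N^{-\varepsilon/2}$. Choose $\nu$ as in (9). Then choose a degree $d^+>d$ so close to $d$ that (9) also holds for the degree-$d^+$ model.

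Split a network from that model as in Section 2, so that $G_1$ has degree $d$. Run the supposed algorithm on $G_1$, and normalize its output to $\|g\|=1$. For each of $\lceil N^\nu\rceil$ targets compute
$$\zeta_v=g^\top(A_3-p_2\mathbf 1\mathbf 1^\top)f_v=\sum_{i:\,d\lambda_i^2>1}c_ix_{v,i}+e_v,\qquad c_i=p_2\lambda_i(d\lambda_i)^t\sum_xg_x\phi_i(m_x).$$
The conditional variance bound for $A_3$, together with Lemma 5(ii), shows that $e_v^2$ averages to $O_P(tD/N)$ over the targets. On the supposed event,
$$\|c\|^2\ge C^{-1}\,\mathrm{acc}(g)\,(d\lambda^2)^tD/N\ge C^{-1}N^{\varepsilon/2}D/N .$$

Let $\bar\zeta$ be the root mean square of the $\zeta_v$. By Lemma 5(i), with probability bounded away from zero, $\bar\zeta\le C\|c\|$ and the target average of $\zeta_v\phi_i(m_v)$ equals $c_i+o(\|c\|)$ for each $i$ in the sum. Clipping $\zeta_v/\bar\zeta$ as before gives correlation bounded away from zero. The total cost is $N^a+N^{\nu+b+\eta}$ for arbitrarily small $\eta$. By (9), this contradicts Theorem 1. ∎

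**Theorem 4.** Run Algorithm 1 at level $\lambda_*$, with $d_1\ge d/2$. Call a quantity *small* if it tends to zero in probability when first $N\to\infty$ and then $d\to\infty$. By Lemma 5(i) and Proposition 1, $\mathrm{avg}_v\|\hat x_v-H\phi(m_v)\|^2$ is small. Also $\|H\|,\|H^{-1}\|\le2$ outside an event of small probability. These limiting bounds do not depend on $b$ or $\eta$.

*Linear features.* Let $q$ be the vector of all monomials in $r$ variables up to a fixed degree. By the spanning condition, this degree can be chosen so that $\mathrm E[q(\phi(m))m^\top]$ has rank $k$. Make $q$ Lipschitz by first projecting its argument onto the ball of radius $2\max_\Delta\|\phi\|$. Put
$$z_v=\frac1d\sum_{u:\,A_{uv}=1}q(\hat x_u).$$

Replacing each $\hat x_u$ by $H\phi(m_u)$ changes $z_v$, on average, by at most
$$C\,\mathrm{avg}_u\,\frac{\deg(u)}d\,\|\hat x_u-H\phi(m_u)\| ,$$
which is small by Cauchy–Schwarz. Next, $q(H\phi)=M_Hq(\phi)$ for an invertible matrix $M_H$ that depends continuously on $H$. Given $m_v$, the vector $d^{-1}\sum_{u:A_{uv}=1}q(\phi(m_u))$ has mean $(1-1/N)\,\mathrm E[q(\phi(m))m^\top]Bm_v$ and variance $O(1/d)$.

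Thus $\mathrm{avg}_v\|z_v-\Xi m_v\|$ is small, where $\Xi=M_H\mathrm E[q(\phi(m))m^\top]B$. This matrix lies in the compact set $\mathcal K$ of matrices whose $k$ singular values belong to $[1/C,C]$, with $C$ independent of $d$.

*Volume minimization.* During preprocessing, compute $z_v$ for a constant number $n_2$ of random nodes. Let $\hat\Xi$ solve
$$\underset{\Xi'\in\mathcal K}{\text{minimize}}\ \det(\Xi'^\top\Xi')\qquad\text{subject to}\qquad\frac1{n_2}\sum_v\mathrm{dist}(z_v,\Xi'\Delta)\le\epsilon_0 .$$
On input $v$, return $\hat m_v=\arg\min_{m\in\Delta}\|z_v-\hat\Xi m\|$. If the problem is infeasible, return an arbitrary point of $\Delta$.

For every $\epsilon_1>0$ there is $\epsilon_0>0$ with the following property. If $\Xi,\Xi'\in\mathcal K$ satisfy
$$\mathrm E_\pi\,\mathrm{dist}(\Xi m,\Xi'\Delta)\le3\epsilon_0,\qquad\det(\Xi'^\top\Xi')\le\det(\Xi^\top\Xi),\tag{10}$$
then $\|\Xi'\Pi-\Xi\|\le\epsilon_1$ for some permutation matrix $\Pi$. By compactness it suffices to check the case $\epsilon_0=\epsilon_1=0$. In that case $\Xi$ maps the support of $\pi$ into $\Xi'\Delta$. Since the support spans $\mathbb R^k$, we have $\Xi'=\Xi U$, where $U\Delta$ is a simplex that contains the support and lies in the hyperplane of $\Delta$. Also $|\det U|\le1$. Volume-identifiability forces $U$ to be a permutation matrix.

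Choose $\epsilon_1$, then $\epsilon_0$, then $n_2$, and finally $d_0$. Outside an event of small probability, the sample average of $\|z_v-\Xi m_v\|$ is at most $\epsilon_0$. Then $\Xi$ is feasible, and the sample average of $\mathrm{dist}(\Xi m_v,\hat\Xi\Delta)$ is at most $2\epsilon_0$. The uniform law of large numbers on $\mathcal K\times\mathcal K$ now gives (10) for $\Xi'=\hat\Xi$, with probability as close to one as we wish. Consequently,
$$\|\hat m_v-\Pi m_v\|\le2C\|z_v-\hat\Xi\Pi m_v\|\le2C\big(\|z_v-\Xi m_v\|+\epsilon_1\big).$$
Errors are bounded on the exceptional events, so averaging proves the accuracy claim, both over all nodes and over random targets.

Each call uses $O(\log N)$ calls to Algorithm 1, and the preprocessing adds $n_2$ such calls. Neither changes the exponents. ∎
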